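# The Matrix–Vector Cost of Approximate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex quadratic programs whose dual feasible set is bounded. We determine how many products with the constraint operator and its adjoint are needed to turn an $\epsilon$-maximizer of the dual into a $\delta$-minimizer of the primal, in the worst case and with all other computation free. For deterministic methods the number is $\min\{\rho^2,(\rho\log M)^{2/3}\}$ up to absolute factors, once $\rho$ exceeds an absolute constant. Here $\rho$ is a normalization of $\sqrt{\min\{\epsilon,\delta\}}/\delta$, and $M\ge2$ measures the spread of the dual feasible set. Randomization saves at most a constant factor when $M$ is bounded or is unrestricted. As applications, we obtain matching upper and lower bounds for support vector machines with $\delta\le1/48$, and for the deterministic separation of $N\ge\theta^{-2}$ points with small margin $\theta$.

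**Keywords** Lagrangian duality · Approximate solutions · Oracle complexity · Quadratic programming · Support vector machines

## 1 Introduction

A dual method for a convex program ends by converting the computed multipliers into a primal point. When the multipliers are only $\epsilon$-optimal, this step can lose a great deal of accuracy. Scovel, Hush and Steinwart [1] asked what the best conversion is, and gave two answers for problems without a duality gap. First, every solution of a system of approximate Kuhn–Tucker conditions is a $4\epsilon$-minimizer, although the cost of solving this system is left open. Second, for quadratic programs satisfying a modulus condition, one linear program yields a primal point with error of order $\sqrt\epsilon$. An estimate of the second kind underlies the run time guarantees for support vector machines in [2], which therefore require dual accuracy of order $\delta^2$ for primal accuracy $\delta$. The same square root appears in the analysis of dual gradient methods [3]. It can be avoided by using the history of the dual method [4] or by solving further regularized problems [5]. These results do not say how much work the conversion of a given approximate dual solution requires.

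We answer this question for the quadratic programs of [1], measuring work by the number of products with the constraint operator and its adjoint. Two numbers govern the answer. The number $\rho$ is a normalization of $\sqrt{\min\{\epsilon,\delta\}}/\delta$. The number $M\ge 2$ measures the spread of the dual feasible set; it never needs to exceed the number $N\ge2$ of constraints, and it is $2$ for support vector machines. For $\rho$ above an absolute constant, we show in Sect. 2 that the optimal deterministic cost has the order

$$\min\{\rho^2,\ (\rho\log M)^{2/3}\}.$$

Thus the square root in [1] cannot be removed with a bounded number of products. Moreover, solving the approximate Kuhn–Tucker conditions for given multipliers costs as much, up to a constant factor, as reaching the same primal accuracy without them. If the bound is to be uniform in the number of constraints, then the exponent rises from $2/3$ to $2$, even for randomized methods.

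The closest earlier work in this cost model concerns matrix games, in particular the separation of $N$ points with margin $\theta$. The perceptron uses $O(\theta^{-2})$ products [6], and smoothing uses $O(\theta^{-1}\sqrt{\log N})$ [7]. Kornowski and Shamir [8] proved a deterministic lower bound of order $\theta^{-2/3}$, and one of order $\theta^{-2}$ for a weaker, one-sided oracle. Karmarkar, O'Carroll and Sidford [9] attained $\theta^{-2/3}$ up to polylogarithmic factors (see also [10]). The exponent $2/3$ is therefore due to these authors. In Sect. 3 we close the gap between their bounds when $\theta$ is small and $N\ge\theta^{-2}$: the deterministic cost has the order $\min\{\theta^{-2},(\theta^{-1}\log N)^{2/3}\}$. We also show that the perceptron bound is optimal among bounds independent of the size of the matrix, even with randomization and products on both sides. For support vector machines with $n$ examples and $\delta\le1/48$, we obtain the order $\min\{n,\rho^{2/3}\}$, when this number is large, for deterministic and randomized methods alike. This includes training without any dual information.

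Our method combines minimization over the span of past gradients [11] with level sets [12]. As in [9], products are charged to the row norms of the matrix, and the motion of the multipliers is controlled by an entropy. The new ingredient is a rule for selecting multipliers from nested convex sets with square function at most $1+\log M$. It is related in spirit to nested convex body chasing [13] and to online covering [14]. The deterministic lower bound uses a resisting oracle in the sense of [8, 11]. The bound for support vector machines adapts the Gaussian conditioning idea of [15].

Throughout, we count products only. Our method solves auxiliary convex programs built from stored products, and we do not estimate their arithmetic cost. The lower bounds are worst cases over the dimension. We have not determined the exact dependence of the randomized cost on large finite $M$.

## 2 Main Results

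We begin with the class of problems and the cost model. As in [1, Sect. 3], let $\mathcal H$ be a real Hilbert space, $q\in\mathcal H$, $b\in\mathbb R^N$, and let $A:\mathcal H\to\mathbb R^N$ be continuous and linear. Let $Q$ be a continuous nonnegative self-adjoint operator on $\mathcal H$, put $Z:=\mathrm{Ker}(Q)$ and $Y:=Z^\perp$, and assume that $Q:Y\to Y$ has a continuous inverse. The primal problem and its Lagrangian dual are

$$\text{(P)}\qquad \min\ \tfrac12\langle Qx,x\rangle+\langle q,x\rangle\quad\text{s.t.}\quad Ax\le b,$$

$$\text{(D)}\qquad \max\ g(\lambda):=-\tfrac12\langle Q^{-1}(A^t\lambda+q),A^t\lambda+q\rangle-\langle\lambda,b\rangle\quad\text{s.t.}\quad\lambda\in\Lambda,$$

where $\Lambda:=\{\lambda\ge0: A^t\lambda+q\in Y\}$. We write $\nu$ for the value of (P). The sets $\mathcal O_\delta(\mathrm P)$ and $\mathcal O_\epsilon(\mathrm D)$ consist of the feasible points whose values are within $\delta$ and $\epsilon$ of the respective optima, and $\mathcal O_\infty(\mathrm D):=\Lambda$. Logarithms are natural, and $\mathbf 1$ denotes a vector of ones.

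**Definition 2.1** Let $G,R>0$ and $2\le M\le\infty$. The problem (P) has *type* $(G,R,M)$ if $\Lambda$ is nonempty and

$$\sup_{\lambda\in\Lambda}\sum_{i=1}^N\lambda_i\le G,\qquad \sum_{i=1}^N\sup_{\lambda\in\Lambda}\lambda_i\le MG,\qquad \|Ay\|_\infty\le R\langle Qy,y\rangle^{1/2}\quad\forall y\in Y. \tag{1}$$

*Remark 2.1* Every problem covered by [1, Theorem 3.1] satisfies (1). Indeed, the modulus condition there provides a $z\in Z$ with $Az\le-\mathbf 1$ and $\|z\|_Z\le\kappa(A)$. Hence $\|\lambda\|_1\le-\langle\lambda,Az\rangle=\langle q,z\rangle\le\kappa(A)\|q\|_{Z^*}$ for $\lambda\in\Lambda$. One can always take $M=\max\{N,2\}$.

For a problem of type $(G,R,M)$ we can eliminate the $Z$-component. From now on $Y$ carries the inner product $\langle Q\cdot,\cdot\rangle$. Let $B$ be the restriction of $A$ to $Y$, let $B^*$ be its adjoint, and let $\bar q\in Y$ represent the linear term of the objective on $Y$. Define

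$$L(y,\lambda):=\tfrac12\|y\|^2+\langle\bar q,y\rangle+\langle\lambda,By-b\rangle,\qquad F(y):=\max_{\lambda\in\Lambda}L(y,\lambda),$$

so that $g(\lambda)=\min_YL(\cdot,\lambda)$. Since $\Lambda$ is a nonempty polytope, linear programming duality gives

$$\min\{\langle q,z\rangle: z\in Z,\ Az\le b-By\}=\max_{\lambda\in\Lambda}\langle\lambda,By-b\rangle, \tag{2}$$

with the minimum attained. Thus $F(y)$ is the least objective value among feasible points with $Y$-component $y$. In particular $\nu=F(y^*)$, where $y^*$ is the minimizer of $F$. For every closed affine subspace $E\subset Y$, the minimax theorem yields

$$\min_{y\in E}F(y)=\max_{\lambda\in\Lambda}\min_{y\in E}L(y,\lambda). \tag{3}$$

Taking $E=Y$ shows that there is no duality gap.

**Definition 2.2** Fix $G,R,M$, $0<\epsilon\le\infty$ and $0<\delta<\infty$. A *recovery method* receives all the data of a problem of type $(G,R,M)$ except $B$, together with some $\lambda^*\in\mathcal O_\epsilon(\mathrm D)$. It must return a point of $\mathcal O_\delta(\mathrm P)$. It may request *right products* $By$ and *left products* $B^*\lambda$, for adaptively chosen $y\in Y$ and $\lambda\in\mathbb R^N$. Its *cost* is the worst-case number of products. All other computation is exact and free, and methods are assumed measurable. A randomized method must succeed with probability at least $1/2$ on every input.

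The set $\Lambda$ does not depend on $B$, so it is known to the method. Hence $\epsilon=\infty$ corresponds to solving (P) without dual information. Define

$$\rho:=GR\Big(\frac1\delta-\frac1{\delta+\epsilon}\Big)^{1/2},\qquad T^*:=\min\{\rho^2,(\rho\log M)^{2/3}\}.$$

With $\bar\epsilon:=\min\{\epsilon,\delta\}$ we have

$$\frac{GR\sqrt{\bar\epsilon}}{\sqrt2\,\delta}\le\rho\le\frac{GR\sqrt{\bar\epsilon}}{\delta}. \tag{4}$$

**Theorem 2.1** *There are absolute constants $c,C,\rho_0>0$ such that, for all $G,R,M,\epsilon,\delta$ as above:*

(i) *There is a deterministic recovery method of cost at most $C(1+T^*)$.*

(ii) *If $\rho\ge\rho_0$, every deterministic recovery method has cost at least $cT^*$.*

(iii) *If $\rho\ge\rho_0$ and $M=\infty$, every randomized recovery method has cost at least $c\rho^2$.*

*Remark 2.2* Multiplying the objective by $s>0$ replaces $(G,R,\epsilon,\delta)$ by $(sG,R/\sqrt s,s\epsilon,s\delta)$. Multiplying $(A,b)$ by $s$ replaces $(G,R)$ by $(G/s,sR)$. Neither operation changes $\rho$, $M$ or the cost. We therefore take $G=R=1$ until the theorem is proved.

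The proof uses four lemmas. The first is the selection rule mentioned in the introduction. Its bound does not depend on the number of sets.

**Lemma 2.1** *Let $M<\infty$, and let $K_0\supset K_1\supset\dots\supset K_T$ be nonempty compact convex subsets of $\Lambda$. There is a rule which selects $p_k\in K_k$, using only $\Lambda$, $M$ and $K_0,\dots,K_k$, such that*

$$\sum_{i=1}^N\Big(\sum_{k=1}^T(p_{k,i}-p_{k-1,i})^2\Big)^{1/2}\le1+\log M. \tag{5}$$

*Proof* Put $\pi_i:=M^{-1}\max_{\lambda\in\Lambda}\lambda_i$, and discard the coordinates with $\pi_i=0$. Then $\sum_i\pi_i\le1$, and $\lambda\le M\pi$ on $\Lambda$. For $p\ge0$ and $w\ge\pi$ define

$$H(p;w):=\sum_i\Big(p_i\log\frac{m_i}{\pi_i}+\frac{p_i^2-m_i^2}{2m_i}\Big),\qquad m_i:=\max\{p_i,w_i\}.$$

The $i$th summand is quadratic for $p_i\le w_i$, and equals $p_i\log(p_i/\pi_i)$ for $p_i\ge w_i$. In both ranges its derivative is $\log(m_i/\pi_i)+p_i/m_i$ and its second derivative is $1/m_i$. Thus $H(\cdot;w)$ is strictly convex and continuously differentiable. Its value and its gradient at $p$ depend on $w$ only through $m$.

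The rule starts from $w_{-1}:=\pi$ and sets

$$p_k:=\operatorname*{argmin}_{p\in K_k}H(p;w_{k-1}),\qquad w_k:=\max\{w_{k-1},p_k\},$$

with the maximum taken coordinatewise. Write $H_k:=H(p_k;w_{k-1})$. Replacing $w_{k-1}$ by $w_k$ changes neither the value nor the gradient at $p_k$. Since $p_{k+1}\in K_k$, the optimality of $p_k$ therefore gives

$$\langle\nabla H(p_k;w_k),p_{k+1}-p_k\rangle\ge0.$$

Between $p_{k,i}$ and $p_{k+1,i}$, the second derivative of the $i$th summand of $H(\cdot;w_k)$ is at least $1/w_{T,i}$. Consequently,

$$H_{k+1}\ge H_k+\sum_i\frac{(p_{k+1,i}-p_{k,i})^2}{2w_{T,i}}. \tag{6}$$

The $i$th summand of $H(\cdot;\pi)$ is at least $-\pi_i/2$, so $H_0\ge-1/2$. From $p_T\le w_T\le M\pi$ and $\|p_T\|_1\le1$ we obtain

$$H_T=H(p_T;w_T)\le\log M+\frac12-\frac12\sum_iw_{T,i}.$$

Let $v_i$ denote the inner sum in (5). Summing (6) over $k$ yields

$$\sum_i\Big(\frac{v_i}{2w_{T,i}}+\frac{w_{T,i}}2\Big)\le1+\log M,$$

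and the $i$th term on the left is at least $\sqrt{v_i}$. □

The second lemma uses this rule to compare $\nu$ with a prescribed level.

**Lemma 2.2** *Let $y_0\in Y$ satisfy $\frac12\|y_0-y^*\|^2\le\epsilon$, and suppose that $By_0$ is known. Let $\ell\in\mathbb R$ and $\sigma>0$, and put*

$$\rho_\sigma^2:=\frac1\sigma-\frac1{\sigma+\epsilon},\qquad\tau:=\min\big\{8\rho_\sigma^2,\ \big(2\rho_\sigma^2(1+\log M)^2\big)^{1/3}\big\}.$$

*With at most $2\tau+2$ products, a deterministic procedure either finds $y$ and $By$ with $F(y)<\ell$, or correctly concludes that $\nu>\ell-\sigma$.*

*Proof* Put $T:=\lfloor\tau\rfloor+1$ and $V_0:=\{0\}$. For $k=0,\dots,T$ define

$$K_k:=\Big\{\lambda\in\Lambda:\ \min_{y\in y_0+V_k}L(y,\lambda)\ge\ell\Big\}.$$

The operator $B$ will be known on $y_0+V_k$, so $K_k$ is known. If $K_k$ is empty, then by (3) the minimizer of $F$ on $y_0+V_k$ has value less than $\ell$, and we stop. Otherwise we select $p_k\in K_k$ and set

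$$d_k:=y_0+\bar q+B^*p_k,\qquad V_{k+1}:=V_k+\mathbb Rd_k.$$

The sets $K_k$ are compact, convex and decreasing. We select $p_k$ by Lemma 2.1 if $M<\infty$, and arbitrarily otherwise. For $k<T$ we spend two products to obtain $d_k$ and $Bd_k$. The vector $d_T$ is used only in the analysis.

It remains to show that $K_T\ne\emptyset$ implies $\nu>\ell-\sigma$. Suppose instead that $K_T\neq\emptyset$ and $\ell\ge\nu+\sigma$. Let $r_k$ and $e_k$ be the components of $d_k$ and $y^*-y_0$ orthogonal to $V_k$. The point $y^*-e_k$ lies in $y_0+V_k$, and the gradient of $L(\cdot,p_k)$ there differs from $d_k$ by an element of $V_k$. Hence

$$\nu\ge L(y^*,p_k)=L(y^*-e_k,p_k)+\langle r_k,e_k\rangle+\tfrac12\|e_k\|^2\ge\ell+\langle r_k,e_k\rangle+\tfrac12\|e_k\|^2.$$

With $s_k:=\sigma+\frac12\|e_k\|^2$, this gives $-\langle r_k,e_k\rangle\ge s_k>0$. In particular $r_k\ne0$, and the vectors $u_k:=r_k/\|r_k\|$ are orthonormal. Moreover,

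$$s_k-s_{k+1}=\tfrac12\langle u_k,e_k\rangle^2\ge\frac{s_k^2}{2\|r_k\|^2},\qquad\text{so}\qquad\frac1{s_{k+1}}-\frac1{s_k}\ge\frac1{2\|r_k\|^2}.$$

Since $\sigma\le s_k\le\sigma+\epsilon$, summation yields

$$\sum_{k=1}^T\|r_k\|^{-2}\le2\rho_\sigma^2. \tag{7}$$

On the other hand, $d_{k-1}\in V_k$ is orthogonal to $u_k$ for $k\ge1$. Therefore

$$\|r_k\|=\langle d_k-d_{k-1},u_k\rangle=\sum_i(p_{k,i}-p_{k-1,i})(Bu_k)_i.$$

Bessel's inequality and $R=1$ give $\sum_k(Bu_k)_i^2\le1$ for every $i$. It follows that $\|r_k\|\le2$. Applying the Cauchy–Schwarz inequality in $k$ for each $i$, and then (5), we conclude that

$$\sum_{k=1}^T\|r_k\|\le\min\{2T,\ 1+\log M\}. \tag{8}$$

By Hölder's inequality, $T^3\le(\sum_{k=1}^T\|r_k\|)^2\sum_{k=1}^T\|r_k\|^{-2}$. Thus (7) and (8) imply $T\le\tau$, a contradiction. □

*Proof of Theorem 2.1(i)* With two products compute $y_0:=-\bar q-B^*\lambda^*$ and $By_0$. Put $r:=\|y_0-y^*\|$. Since

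$$\nu\ge L(y^*,\lambda^*)=g(\lambda^*)+\tfrac12r^2,$$

we have $\frac12r^2\le\epsilon$. Choose $p\in\Lambda$ with $F(y_0)=L(y_0,p)$. Then

$$\nu\ge L(y^*,p)=F(y_0)+\langle B^*(p-\lambda^*),y^*-y_0\rangle+\tfrac12r^2\ge F(y_0)-2r+\tfrac12r^2.$$

Together with (4), this gives

$$F(y_0)-\nu\le\min\{2\sqrt{2\epsilon},\,2\}\le4\max\{\rho,\rho^2\}\,\delta.$$

Let $J\ge0$ be the least integer with $(3/2)^J\ge4\max\{\rho,\rho^2\}$. Starting from $y=y_0$, we perform stages $j=J,\dots,1$. Stage $j$ begins with $y$ and $By$ such that $F(y)-\nu\le\Delta:=(3/2)^j\delta$. It applies Lemma 2.2 with the point $y_0$, the level $\ell:=F(y)-\Delta/3$, and $\sigma:=\Delta/3$. If a point is found, its error is less than $2\Delta/3$. Otherwise the error of $y$ itself is less than $2\Delta/3$. After the last stage $F(y)\le\nu+\delta$, and a solution $z$ of (2) gives $y+z\in\mathcal O_\delta(\mathrm P)$.

In stage $j$ we have $\sigma=(3/2)^{j-1}\delta/2$, and hence $\rho_\sigma^2\le4(2/3)^{j-1}\rho^2$. Since $M\ge2$, the corresponding numbers $\tau$ sum to $O(T^*)$. Finally, $J=O(\log(2+\rho))=O(1+T^*)$. □

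We turn to the lower bounds. We say that a matrix $W$ *has margin* $\theta$ if its rows have Euclidean norm at most $1$ and $Wy^\circ\ge\theta\mathbf 1$ for some $y^\circ$ with $\|y^\circ\|\le1$.

**Lemma 2.3** *Let $T,n\ge1$ be integers, let $a>1$, and put $\theta:=\frac14\min\{T^{-1/2},T^{-3/2}\log a\}$. Consider a deterministic procedure which makes at most $T$ products with an $n\times(T+2)$ matrix and returns a vector $y$. There is a matrix $W$ with margin $\theta$ on which the output satisfies $(Wy)_i=0$ for at least $n/a-2T^2$ indices $i$.*

*Proof* Put $m:=\max\{2,T\log4/\log a\}$ and $\beta:=1/(\sqrt2m)$. We construct the matrix while the procedure runs, starting from $S_0:=\{1,\dots,n\}$, $f_0:=\mathbf 1$ and $W_0:=0$.

Suppose that the $k$th left product is requested, with vector $\lambda^k$. Consider the vectors $w\in[0,m]^n$ which vanish outside $S_{k-1}$ and for which $\mathbf 1_{S_{k-1}}-w$ is orthogonal to $\mathbf 1,\lambda^1,\dots,\lambda^k$. They form a polytope containing the indicator vector $\mathbf 1_{S_{k-1}}$. Let $w_k$ be a vertex. At most $k+1$ of its coordinates lie strictly between $0$ and $m$, and at most $|S_{k-1}|/m$ equal $m$. Set

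$$f_k:=\mathbf 1_{S_{k-1}}-w_k,\qquad S_k:=\{i\in S_{k-1}:w_{k,i}=0\}.$$

Choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all vectors submitted so far for right products. Put

$$W_k:=W_{k-1}+\beta(f_{k-1}-f_k)u_k^t. \tag{9}$$

We use $W_k$ to answer this request and all right products before the next left product.

Suppose that the procedure returns $y$ after $l\le T$ left products. Choose a unit vector $u_{l+1}$ orthogonal to $y$, to $u_1,\dots,u_l$, and to all vectors submitted for right products. These are at most $T+1$ conditions. Put $f_{l+1}:=0$ and define $W:=W_{l+1}$ by (9).

All answers agree with $W$. Indeed, terms added after a right product annihilate its vector. Terms added after the $k$th left product annihilate $\lambda^k$, because $f_j\perp\lambda^k$ for all $j\ge k$.

If $i\in S_{k-1}\setminus S_k$, then $f_{j,i}$ equals $1$ for $j<k$, equals $1-w_{k,i}$ for $j=k$, and vanishes for $j>k$. Row $i$ of $W$ therefore has squared norm $\beta^2(w_{k,i}^2+(1-w_{k,i})^2)\le1$. If $i\in S_l$, then row $i$ is $\beta u_{l+1}^t$, and so $(Wy)_i=0$.

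The vector $y^\circ:=(\theta/\beta)\sum_{k=1}^{l+1}u_k$ satisfies $Wy^\circ=\theta\mathbf 1$ by telescoping, and $\|y^\circ\|\le2\theta m\sqrt T\le1$. Finally, $|S_k|\ge(1-1/m)|S_{k-1}|-(k+1)$ and $(1-1/m)^T\ge4^{-T/m}\ge1/a$. Hence $|S_l|\ge n/a-2T^2$. □

Against randomized procedures we again use nested sets of rows, but now conceal them with Gaussian noise. A standard Gaussian vector or matrix has independent $N(0,1)$ entries, and $P_V$ denotes the orthogonal projection onto $V$. We repeatedly use the following consequence of rotation invariance. After adaptively chosen linear measurements of a standard Gaussian vector, its component orthogonal to these measurements is conditionally standard Gaussian.

**Lemma 2.4** *For every integer $T\ge0$ there is a random matrix $W$, of a fixed finite size, with the following properties. It has margin $1/(8\sqrt{T+2})$ with probability at least $9/10$. Every procedure making at most $T$ products, randomized or not, returns a $y$ with $Wy>0$ with probability at most $1/10$.*

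*Proof* Fix $k:=T+2$ and let $d\to\infty$. All estimates will be uniform over procedures. Put $n_k:=d^2$, $n_j:=n_{j+1}^4$ for $j<k$, and $n:=n_1$, so that $\log n=O(\log d)$. Choose sets

$$\{1,\dots,n\}=S_1\supset S_2\supset\dots\supset S_k,\qquad|S_j|=n_j,$$

uniformly at random, and call $j(i):=\max\{j:i\in S_j\}$ the level of $i$. Independently, choose standard Gaussian vectors $\phi_1,\dots,\phi_k\in\mathbb R^d$ and a standard Gaussian $n\times d$ matrix $\Gamma$. Let $\Phi$ have the rows $\phi_{j(i)}$, and put $W:=(\Phi+\Gamma)/(2\sqrt d)$.

Write $\phi:=\sum_j\phi_j$. Gaussian tail bounds and a union bound show that, with probability tending to one, $\|\phi\|\le2\sqrt{kd}$ and every row of $\Phi+\Gamma$ has norm at most $2\sqrt d$ and inner product at least $d/2$ with $\phi$. In that case $W$ has margin $1/(8\sqrt k)$.

Fix the random choices of the procedure, and append a right product with its output. We may assume that there are exactly $k-1$ rounds, and that each submits a unit vector orthogonal to the earlier vectors submitted on the same side. Let $U$ and $V$ be the current spans of the left and right vectors. At the end, $y\in V$.

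Given $\Phi$ and the earlier answers, $P_{U^\perp}\Gamma P_{V^\perp}$ is standard Gaussian on its block, while the other blocks of $\Phi+\Gamma$ are known. The interaction can therefore be simulated, jointly with $\Phi$, by an oracle whose answer in round $t$ is

$$\Phi v_t+\xi_t\quad\text{for a right vector }v_t,\qquad P_{V^\perp}(\Phi^tu_t+\xi_t')\quad\text{for a left vector }u_t. \tag{10}$$

Here $\xi_t,\xi_t'$ are independent standard Gaussian vectors. Let $\Phi_t$ have the rows $\phi_{\min\{j(i),t\}}$. The *modified oracle* answers right products as in (10), but uses $\Phi_t$ in place of $\Phi$ for a left product in round $t$.

Under the modified oracle, the answers before round $j$ involve $\phi_j$ only through its inner products with the right vectors. We may therefore generate the modified interaction as follows. Draw independent $N(0,1)$ variables $\zeta_{t,j}$ and independent standard Gaussian vectors $\tilde\phi_j$. For each right product in a round $t\le j$, set $\langle\phi_j,v_t\rangle:=\zeta_{t,j}$. Let $\phi_j$ agree with $\tilde\phi_j$ on the orthogonal complement of these $v_t$. In particular, at the end

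$$\|P_V\phi_k\|^2\le\sum_{t<k}\zeta_{t,k}^2,$$

which is at most $20k$ with probability at least $19/20$.

We next show that the two oracles are nearly indistinguishable. Put $s_{r,i}:=\zeta_{r,j(i)}+\xi_{r,i}$ for $r<k$ and $i\le n$. Let $\mathcal F_t$ be generated by $S_1,\dots,S_t$ and by all the variables $\zeta,s,\tilde\phi,\xi'$. The $i$th coordinate of a right answer in round $t$ is $s_{t,i}$ if $i\in S_t$. Otherwise it is $\langle\phi_{j(i)},v_t\rangle+s_{t,i}-\zeta_{t,j(i)}$, with $j(i)<t$. By induction, the first $t$ requests and answers of the modified interaction are $\mathcal F_t$-measurable, as are $\phi_1,\dots,\phi_t$.

Given $\mathcal F_t$, an admissible assignment of levels to $S_t$ has probability proportional to

$$\prod_{i\in S_t}\prod_{r<k}\exp\big(s_{r,i}\zeta_{r,j(i)}-\tfrac12\zeta_{r,j(i)}^2\big).$$

Let $\mathcal E$ be the event that all $|\zeta_{r,j}|\le(\log d)^{1/4}$ and all $|s_{r,i}|\le3\sqrt{\log n}$. It belongs to every $\mathcal F_t$, and its probability tends to one. On $\mathcal E$, exchanging the levels of two indices changes the above product by a factor at most $\exp(O((\log d)^{3/4}))$, which is at most $d$ for large $d$. Thus the conditional probabilities that two indices of $S_t$ belong to $S_{t+1}$ differ by a factor at most $d$. These probabilities sum to $n_{t+1}$, so on $\mathcal E$

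$$\Pr(i\in S_{t+1}\mid\mathcal F_t)\le d\,n_{t+1}/n_t\qquad\forall i. \tag{11}$$

Let $\Delta_t:=\|(\Phi-\Phi_t)^tu_t\|$ if round $t$ is a left product, and $\Delta_t:=0$ otherwise. In the first case,

$$\Delta_t^2\le4\max_j\|\phi_j\|^2\;n_{t+1}\sum_{i\in S_{t+1}}u_{t,i}^2.$$

By (11), the expectation of $\Delta_t^2$ over the event $\mathcal E\cap\{\max_j\|\phi_j\|^2\le2d\}$ is at most $8d^2n_{t+1}^2/n_t\le8/d^2$. Hence $\Delta_t\to0$ in probability under the modified oracle.

Given $\Phi$ and a common history, the answers of the two oracles in round $t$ are Gaussian vectors at total variation distance at most $\min\{1,\Delta_t\}$. We can thus couple the interactions, round by round, so that they agree with probability tending to one. It follows that $\|P_V\phi_k\|^2\le20k$ with probability at least $19/20-o(1)$ in the true interaction.

Finally, by the Vapnik–Chervonenkis theorem [16], the empirical measure of $d^2$ independent identically distributed points of $\mathbb R^d$ approximates their law uniformly on half-spaces, with error tending to zero in probability. We apply this to the rows $\Gamma_i$, $i\in S_k$. With probability tending to one, every unit vector $y$ admits an $i\in S_k$ with $\langle\Gamma_i,y\rangle<-\sqrt{20k}$. If also $\|P_V\phi_k\|^2\le20k$, then no $y\in V$ satisfies $Wy>0$. The success probability is therefore at most $1/20+o(1)$. □

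*Proof of Theorem 2.1(ii) and (iii)* Put $\theta:=3/\rho$ and $h:=\theta\sqrt{2\bar\epsilon}$. For an $n\times d$ matrix $W$ and $2\le M_0<\infty$, consider

$$\begin{aligned}\min\quad&\tfrac12\|y\|^2+\frac t2+\frac{M_0}{2n}\sum_{i=1}^n\xi_i,\qquad y\in\mathbb R^d,\ t\in\mathbb R,\ \xi\in\mathbb R^n,\\ \text{s.t.}\quad&h\mathbf 1-Wy-t\mathbf 1-\xi\le0,\qquad-(M_0+1)t\le0,\qquad-(M_0+1)\xi\le0.\end{aligned} \tag{12}$$

The multipliers $\alpha$ of the first $n$ constraints range over

$$\mathcal A:=\Big\{\alpha:\ 0\le\alpha_i\le\frac{M_0}{2n},\ \sum_i\alpha_i\le\frac12\Big\}.$$

They determine the other multipliers, whose maxima sum to at most $1/2$. Moreover,

$$F(y)=\tfrac12\|y\|^2+\max_{\alpha\in\mathcal A}\langle\alpha,h\mathbf 1-Wy\rangle.$$

Suppose that $W$ has margin $\theta$. Then (12) has type $(1,1,M_0)$, and $\nu\le F(hy^\circ/\theta)\le\bar\epsilon$. The multiplier $\lambda^*$ with $\alpha=0$ has dual value $0$. It therefore lies in $\mathcal O_\epsilon(\mathrm D)$, and it does not depend on $W$.

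If $(Wy)_i\le0$ for at least $n/M_0$ indices, we can spread the mass $1/2$ uniformly over them. By (4), this gives

$$F(y)\ge h/2\ge\theta\rho\delta/\sqrt2>2\delta\ge\nu+\delta.$$

Consequently, a successful recovery method returns a $y$ with $(Wy)_i\le0$ for fewer than $n/M_0$ indices. A method of cost at most $T$ can be run on an arbitrary $W$, by stopping it with output $0$ if it asks for more than $T$ products.

For (ii) with $M<\infty$, take $M_0:=M$, $a:=\sqrt M$ and $T:=\lfloor T^*/144\rfloor$. For large $\rho_0$ we have $T\ge1$, and the margin in Lemma 2.3 is at least $3/\rho$. Choose $n$ with $n/a-2T^2\ge n/M$. Lemma 2.3 then excludes a deterministic method of cost at most $T$.

For (iii), which includes (ii) with $M=\infty$, take $T:=\lfloor(\rho/24)^2\rfloor-2$. Use the matrix of Lemma 2.4 and $M_0:=n$. A method of cost at most $T$ would find a $y$ with $Wy>0$ with probability at least $9/20$, which that lemma excludes. □

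The theorem determines the best accuracy attainable with a given number of products.

**Corollary 2.1** *For deterministic recovery methods and problems of type $(G,R,M)$, we have:*

(i) *Let $T$ exceed an absolute constant, and put $\omega:=\min\{T^{-1/2},T^{-3/2}\log M\}$. Up to absolute factors, the best accuracy $\delta$ that can be guaranteed at cost $T$ is*
$$\min\{GR\,\omega\sqrt\epsilon,\ (GR\,\omega)^2\}.$$

(ii) *If $\delta\le4\epsilon$ and $\rho\ge\rho_0$, the optimal cost is within an absolute factor of the optimal cost of finding a $\delta$-minimizer without dual information.*

*Remark 2.3* Assertion (i) shows that the order $\sqrt\epsilon$ in [1, Theorem 3.1] is optimal at bounded cost. By [1, Corollary 2.3], a solution $x$ of the approximate Kuhn–Tucker conditions $(x,\lambda^*)\in\mathrm{KTC}_{2\epsilon}$ is a $4\epsilon$-minimizer. Assertion (ii) therefore bounds from below the cost of solving these conditions.

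*Proof of Corollary 2.1* The inequality $T^*\le T$ is equivalent to $\rho\omega\le1$. By Theorem 2.1, cost $T$ suffices if $\rho\omega$ is below a small absolute constant, and fails if it is above a large one. By (4), $\rho$ is within a factor $\sqrt2$ of $GR\min\{\sqrt\epsilon/\delta,1/\sqrt\delta\}$. Solving for $\delta$ proves (i). Under the assumptions of (ii), replacing $\epsilon$ by $\infty$ multiplies $\rho^2$ by $1+\delta/\epsilon\le5$, and the claim follows from Theorem 2.1. □

## 3 Applications

We first treat linear separation. Given an $N\times d$ matrix $W$ with margin $\theta$, accessible through right and left products, the task is to find a $y$ with $Wy>0$.

**Theorem 3.1** *Let $0<\theta<1$ and $N\ge2$.*

(i) *A deterministic method solves the separation problem in every dimension with at most*
$$2+2\min\big\{16\,\theta^{-2},\ \big(2\theta^{-1}(1+\log N)\big)^{2/3}\big\}$$
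*products.*

(ii) *If $N\ge\theta^{-2}$ and $1\le T\le\frac1{16}\min\{\theta^{-2},(\theta^{-1}\log N)^{2/3}\}$, no deterministic method solves it in dimension $T+2$ with $T$ products.*

(iii) *If $T\le\theta^{-2}/64-2$, no randomized method with $T$ products succeeds with probability at least $1/2$ on all matrices with margin $\theta$ and of arbitrary size.*

*Proof* For (i), consider the minimization of $\frac12\|y\|^2+t$ subject to $-Wy-t\mathbf 1\le0$. Here $\Lambda$ is the probability simplex, the type is $(1,1,N)$, and $F(y)=\frac12\|y\|^2-\min_i(Wy)_i$. Thus $\nu\le F(\theta y^\circ)\le-\theta^2/2$. Apply Lemma 2.2 with $y_0=0$, $\epsilon=\infty$, $\ell=0$ and $\sigma=\theta^2/2$. Its second outcome is impossible. It therefore finds a $y$ with $F(y)<0$, and hence $Wy>0$.

For (ii), apply Lemma 2.3 with $n=N$ and $a=N^{1/4}$. The bound on $T$ makes the margin in that lemma at least $\theta$. Since $\theta^{-1}\le\sqrt N$, we also have

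$$2T^2\le\tfrac1{128}N^{2/3}(\log N)^{4/3}<N^{3/4}=N/a.$$

Hence some coordinate of $Wy$ vanishes. Assertion (iii) follows from Lemma 2.4. □

For support vector machines we need a randomized lower bound with $M=2$. We derive it from the following fact about Gaussian linear systems, in which $e_1$ denotes the first coordinate vector.

**Lemma 3.1** *Let $\Gamma$ be a standard Gaussian $d\times d$ matrix, $d\ge100$. A procedure making at most $d/100$ products with $\Gamma$ returns an $x$ with $\|\Gamma x-e_1\|\le1/(100\sqrt d)$ with probability at most $1/4$.*

*Proof* The number $1/\|\Gamma^{-1}e_1\|$ is the distance from the first row of $\Gamma$ to the span of the others. It is distributed as the absolute value of an $N(0,1)$ variable, so

$$\Pr(\|\Gamma^{-1}e_1\|>10)\le0.08. \tag{13}$$

Fix the random choices of the procedure. Give it the first row $a$ of $\Gamma$, and let $\Gamma'$ be the matrix of the other $d-1$ rows. Append a right product with $x$, so that there are at most $d/50$ products in all.

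We reveal slightly more than is requested. We maintain subspaces $U\subset\mathbb R^{d-1}$ and $V\subset\mathbb R^d$, containing the submitted left and right vectors, such that $\Gamma'V\subset U$ and $\hat\Gamma:=P_U\Gamma'$ is known. All answers can be computed from $a$ and $\hat\Gamma$. Conditionally, $\Gamma'-\hat\Gamma$ is a standard Gaussian map from $V^\perp$ to $U^\perp$. Each request needs at most one of the following steps.

(L) A unit vector $u\perp U$ is added to $U$. Then $\hat\Gamma$ increases by $u\xi^t$, where $\xi$ is standard Gaussian in $V^\perp$.

(R) A unit vector $v\perp V$ is added to $V$. We have $(\Gamma'-\hat\Gamma)v=\chi u$, where $u$ is uniform on the unit sphere of $U^\perp$ and $\chi^2$ is an independent chi-square variable with $d-1-\dim U$ degrees of freedom. We add $u$ to $U$. Then $\hat\Gamma$ increases by $u(\chi v+\xi)^t$, where $\xi$ is independent and standard Gaussian in the complement of the enlarged $V$.

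Success implies the event

$$x\in V,\qquad\langle a,x\rangle\ge\tfrac12,\qquad\|\hat\Gamma x\|\le1/(100\sqrt d). \tag{14}$$

Now modify the process by giving each $\chi^2$ one more degree of freedom. The relative entropy of the chi-square law with $j\ge2$ degrees of freedom, with respect to that with $j+1$, is the first-order Taylor remainder of the log-gamma function from $j/2$ to $(j+1)/2$. The second derivative of this function at $s\ge1$ is at most $2/s$, so the remainder is at most $1/(2j)$. In our process $j\ge d/2$. By the chain rule, the relative entropy between the two processes is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

The modified process can be realized with a standard Gaussian $d\times d$ matrix $X$ independent of $a$. To do so, we maintain an isometry $I:U\to\mathbb R^d$ with $XV\subset IU$ and $I\hat\Gamma=P_{IU}X$. In step (L), choose a unit vector $u'\perp IU$ as a function of the history, set $Iu:=u'$, and reveal $X^tu'$. In step (R), write the component of $Xv$ orthogonal to $IU$ as $\chi u'$ with $\|u'\|=1$. Then $\chi^2$ has $d-\dim U$ degrees of freedom. Draw $u$ uniformly from the unit sphere of $U^\perp$, set $Iu:=u'$, and reveal $X^tu'$. These steps have exactly the modified laws.

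In this realization $\|\hat\Gamma x\|=\|Xx\|$ for $x\in V$, and hence

$$\langle a,x\rangle\le\|(X^t)^{-1}a\|\,\|\hat\Gamma x\|.$$

By Markov's inequality, $\|a\|\le4\sqrt d$ except with probability at most $1/16$. By rotation invariance and (13), $\|(X^t)^{-1}a\|\le10\|a\|$ except with probability at most $0.08$. When both bounds hold, (14) would give $1/2\le2/5$. Thus (14) has probability at most $1/16+0.08+1/10<1/4$ in the original process. □

*Example 3.1* (Support Vector Machines) Let $z_1,\dots,z_n$ be points of norm at most $D$ in a Hilbert space. Let $y_i\in\{-1,1\}$ be their labels, let $u_i\ge0$ be weights with sum $1$, and let $\gamma>0$. The support vector machine with offset minimizes

$$\mathcal R(\psi,\eta):=\gamma\|\psi\|^2+\sum_{i=1}^nu_i\big(1-y_i(\langle\psi,z_i\rangle+\eta)\big)_+.$$

With slack variables this is a problem (P) with $2n$ constraints [1, Example 3.1]. Its dual feasible set and dual function are

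$$\Lambda=\Big\{(\alpha,u-\alpha):0\le\alpha\le u,\ \sum_iy_i\alpha_i=0\Big\},\qquad g=\sum_i\alpha_i-\frac1{4\gamma}\Big\|\sum_i\alpha_iy_iz_i\Big\|^2.$$

It therefore has type $(1,D/\sqrt{2\gamma},2)$, and

$$\rho^2=\frac{D^2}{2\gamma}\Big(\frac1\delta-\frac1{\delta+\epsilon}\Big).$$

A product is one pass over the data, computing either all the numbers $\langle\psi,z_i\rangle$ or one linear combination of the $z_i$. Our method uses only vectors in the span of the data, so it can also be carried out by products with the kernel matrix.

**Theorem 3.2** *There are absolute constants $c,C>0$ such that, for support vector machines with $n$ examples:*

(i) *A deterministic method turns any $\epsilon$-maximizer of the dual into a $\delta$-minimizer of $\mathcal R$ with at most $C(1+\min\{n,\rho^{2/3}\})$ products.*

(ii) *If $\delta\le1/48$ and $\min\{n,\rho^{2/3}\}\ge C$, every randomized method that does so with probability at least $1/2$ needs $c\min\{n,\rho^{2/3}\}$ products in the worst case. This holds already for $u_i=1/n$ and data of dimension at most $n$.*

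*Remark 3.1* With $\epsilon=\infty$ and under the conditions of (ii), the optimal cost of training has the order $\min\{n,(D^2/(\gamma\delta))^{1/3}\}$. Moreover, the scalings of Remark 2.2 reduce any parameters to $G=1$ and $\delta=1/48$. Hence, for every $M\ge2$ and large $\rho$, randomized recovery methods have cost at least $c\rho^{2/3}$.

*Proof of Theorem 3.2* Assertion (i) follows from Theorem 2.1(i), since alternatively $n$ left products reveal all the data.

For (ii) we use Kashin's theorem [17]. It provides an absolute constant $c_K>0$ and, for every $d$, an orthogonal matrix $O$ such that

$$\|x\|_1+\|Ox\|_1\ge c_K\sqrt d\,\|x\|_2\qquad\forall x\in\mathbb R^d.$$

Let $E$ be the $2d\times d$ matrix obtained by stacking the identity and $O$. Take $d:=\lfloor c_0\min\{n,\rho^{2/3}\}\rfloor$, where $c_0\le1/6$ is a small absolute constant. For large $C$ we have $d\ge100$ and $\rho\ge24$. Put

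$$k:=\Big\lfloor\frac n{6d}\Big\rfloor,\qquad\mu:=\frac{2dk}n\ge\frac16,\qquad t_0:=\sqrt{8\delta/\gamma},\qquad\beta:=\tfrac1{10}\sqrt{\bar\epsilon/\gamma}.$$

Let $\Gamma$ be a standard Gaussian $d\times d$ matrix, and let $f_1,\dots,f_{2d}\in\mathbb R^{d+1}$ be the rows of

$$\frac D{4\sqrt d}\,E\,\big[\,\Gamma,\ -(\beta/t_0)e_1\,\big].$$

The sample contains $k$ copies of each of the points $\pm f_j$ with label $+1$, and $2dk$ copies of $z_-:=(0,-2\gamma t_0/\mu)$ with label $-1$. The remaining examples are the origin with label $+1$. A product with the data can be simulated by one product with $\Gamma$.

Call $\Gamma$ *regular* if $\|\Gamma\|\le3\sqrt d$ and $\|\Gamma^{-1}e_1\|\le10$. By (13) and the bound $\Pr(\|\Gamma\|>3\sqrt d)\le e^{-d/2}$ of [18], this has probability at least $9/10$. For regular $\Gamma$ we have $\|f_j\|\le D$, since the rows of $E$ are unit vectors and $\beta\le t_0$. Also $\|z_-\|\le12\sqrt{8\gamma\delta}\le24D/\rho\le D$.

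Let $\alpha_i$ be $1/(2n)$ on the copies of $\pm f_j$, $1/n$ on the copies of $z_-$, and $0$ elsewhere. This point is dual feasible and does not depend on $\Gamma$. Its dual value is $g_0:=2\mu-\gamma t_0^2$.

Write $\psi=(v,t)\in\mathbb R^d\times\mathbb R$. The hinge losses of $f_j$ and $-f_j$ sum to at least $1-\eta+|\langle\psi,f_j\rangle|$. The loss of $z_-$ is at least $1+\eta-2\gamma t_0t/\mu$. Adding these bounds with their weights cancels $\eta$ and gives

$$\mathcal R(\psi,\eta)-g_0\ge\gamma\|v\|^2+\gamma(t-t_0)^2+\frac\mu{2d}\sum_{j=1}^{2d}|\langle\psi,f_j\rangle|. \tag{15}$$

Equality holds when $\eta=1$ and $t=t_0$, because $2\gamma t_0^2/\mu\le96\delta\le2$. For regular $\Gamma$, the choice $v=\beta\Gamma^{-1}e_1$ then shows that $\nu\le g_0+100\gamma\beta^2=g_0+\bar\epsilon$. Thus $\alpha$ is an $\epsilon$-maximizer of the dual.

Now let $\Gamma$ be regular, and let $(\psi,\eta)$ be a $\delta$-minimizer. The right-hand side of (15) is at most $2\delta$. It follows that $t\ge t_0/2$ and, by Kashin's inequality,

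$$\frac{c_KD}{48\,d}\,\Big\|\Gamma v-\frac{\beta t}{t_0}e_1\Big\|\le2\delta.$$

Using (4), we find that $x:=t_0v/(\beta t)$ satisfies

$$\|\Gamma x-e_1\|\le\frac{192\,d\delta}{c_KD\beta}\le\frac{1920\,d}{c_K\rho}\le\frac1{100\sqrt d},$$

where the last inequality holds for small $c_0$, since $d^{3/2}\le c_0^{3/2}\rho$. A method of cost at most $d/100$ would therefore produce such an $x$ with probability at least $9/20$. This contradicts Lemma 3.1. □

## References

1. Scovel, C., Hush, D., Steinwart, I.: Approximate duality. J. Optim. Theory Appl. **135**, 429–443 (2007)
2. Hush, D., Kelly, P., Scovel, C., Steinwart, I.: QP algorithms with guaranteed accuracy and run time for support vector machines. J. Mach. Learn. Res. **7**, 733–769 (2006)
3. Lu, J., Johansson, M.: Convergence analysis of approximate primal solutions in dual first-order methods. arXiv:1502.06368 (2015)
4. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
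5. Carmon, Y., Jambulapati, A., O'Carroll, L., Sidford, A.: Extracting dual solutions via primal optimizers. arXiv:2412.02949 (2024)
6. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, pp. 615–622 (1962)
7. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
8. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In: Conference on Learning Theory (2025)
9. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. Preprint (2026)
10. Karmarkar, I., O'Carroll, L., Sidford, A.: Fast, parallel, query-efficient binary classification. arXiv:2607.04062 (2026)
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
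12. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
13. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: ACM–SIAM Symposium on Discrete Algorithms (2020)
14. Buchbinder, N., Naor, J.: Online primal-dual algorithms for covering and packing. Math. Oper. Res. **34**, 270–286 (2009)
15. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)
16. Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971)
17. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv. **11**, 317–333 (1977)
18. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
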